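# Tight bounds for rounding continuous greedy on monotone nonsubmodular functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Hu maximize a monotone function with generic submodularity ratio $\gamma$ over a matroid by an accelerated continuous greedy algorithm followed by contention resolution (CR). They prove the ratio $\gamma^2(1-1/e)^2$. We determine how far a better analysis or a better rounding can raise this ratio, in the limit of small step size.

With an unspecified monotone $(1-1/e)$-balanced CR scheme, the exact guarantee is $\frac{(e-1)\gamma}{1+(e-1)\gamma}(1-e^{-\gamma})$. With the best CR rounding, the exact ratio is $\gamma^2\int_0^1\frac{e^{-\gamma t}}{e^t-1+\gamma}\,dt=\gamma^2\ln\frac1\gamma+O(\gamma^2)$. Roundings that respect the marginals, including randomized pipage and swap rounding, gain at most $O(\gamma^2)$ more. The best rounding inside the support of the fractional solution has ratio $\Theta(\gamma^{3/2})$, even with unlimited computation. For $\gamma\le1/2$, every such rounding has a smaller worst-case ratio than the discrete greedy algorithm.

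**Keywords** Nonsubmodular function · Matroid constraint · Continuous greedy · Contention resolution · Tight example

## 1 Introduction

Let $N$ be a finite set and $f:2^N\to\mathbb R_+$. Write $f_S(T)=f(S\cup T)-f(S)$ and $f_S(u)=f_S(\{u\})$. For $\gamma\in(0,1]$, we call $f$ a *$\gamma$-function* if it is monotone, $f(\emptyset)=0$, and

$$f_S(u)\ge\gamma f_T(u)\qquad\text{for all }S\subseteq T\subseteq N,\ u\in N. \tag{1}$$

In other words, its *generic submodularity ratio* is at least $\gamma$. The case $\gamma=1$ is submodularity. Given a loopless matroid $\mathcal M=(N,\mathcal I)$ of rank $r$, we study the problem

$$\mathrm{OPT}=\max\{f(S):S\in\mathcal I\}.$$

### 1.1 Matroid constraint

For submodular $f$, the continuous greedy algorithm finds a fractional solution of value essentially $(1-1/e)\mathrm{OPT}$ (Calinescu et al. 2011). Badanidiyuru and Vondrák (2014) accelerated it with decreasing thresholds. Pipage rounding and swap rounding (Chekuri et al. 2010) turn the fractional solution into an independent set without loss. The CR schemes of Chekuri et al. (2014) lose a factor $1-1/e$.

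### 1.2 Submodularity ratio

For $\gamma<1$, rounding is no longer lossless. Gong et al. (2019) combined continuous greedy with CR schemes and proved the ratio $\gamma(1-1/e)(1-e^{-\gamma})$. Liu and Hu (2022) used the accelerated algorithm and proved $\gamma^2(1-1/e)^2$ with fewer queries. These are the closest earlier results. We know of no better guarantee for this method, and of no example showing that its ratio is $o(\gamma)$.

Other methods have ratios linear in $\gamma$. The discrete greedy algorithm achieves $\gamma/(1+\gamma)$ (Gatmiry and Gomez-Rodriguez 2018; Gong et al. 2021). The ratio $1-e^{-\gamma}-\epsilon$ is achieved by distorted local search (Lu et al. 2022) and by a Poisson exchange process (Fu et al. 2026).

The second factor of $\gamma$ in the bound of Liu and Hu could therefore come from the analysis, from the rounding, or from the fractional solution itself. We measure the contribution of each.

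### 1.3 Our result

Let $\mathbf x$ be the output of the accelerated continuous greedy algorithm (Definition 1). Let $R(\mathbf x)$ contain each $u$ independently with probability $x_u$. A *rounding* returns a random independent set $I$. It may use $f$, $\gamma$, the history of the run, and unlimited computation. We consider three increasingly large classes:

- *CR roundings*, where $I$ can be coupled with $R(\mathbf x)$ so that $I\subseteq R(\mathbf x)$;
- *marginal roundings*, where $\Pr[u\in I]\le x_u$ for all $u$;
- *supported roundings*, where $I\subseteq\{u:x_u>0\}$.

The *ratio* of a rounding is the worst-case value of $\mathbb Ef(I)/\mathrm{OPT}$ as the step size and the errors of the run tend to zero. A *simple partition matroid* allows one element from each part. Put

$$D(t)=1-(1-\gamma)e^{-t},\qquad H(t)=\int_0^tD(s)\,ds.$$

Let $t_\gamma\in(0,1]$ solve $H(t)=\gamma$, or equivalently $(1-t)e^t=1-\gamma$.

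**Theorem 1** *For $\gamma$-functions on matroids, every monotone $(1-1/e)$-balanced CR scheme has ratio at least*
$$\rho_1=\frac{(e-1)\gamma}{1+(e-1)\gamma}\,(1-e^{-\gamma}).$$
*Equality holds for every such scheme that treats the parts of a simple partition matroid independently.*

**Theorem 2** *For $\gamma$-functions on matroids, the best ratio of a CR rounding is exactly $\rho_2$, and no marginal rounding has ratio above $\rho_3$, where*
$$\rho_2=\gamma^2\int_0^1\frac{e^{-(1+\gamma)t}}{D(t)}\,dt,\qquad \rho_3=\gamma^2\int_0^1\frac{e^{-\gamma t}}{D(t)}\,dt.$$
*On simple partition matroids, a marginal rounding attains $\rho_3$.*

**Theorem 3** *For $\gamma$-functions on matroids, no supported rounding has ratio above*
$$\rho_4=1-e^{-\gamma t_\gamma}\le\sqrt2\,\gamma^{3/2}.$$
*On simple partition matroids, a supported rounding attains $\rho_4$. On all matroids, there is one with ratio at least $1-\exp\big(-\gamma^{3/2}/(1+2\sqrt\gamma)\big)$.*

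Our roundings make no value queries. Our examples are simple partition matroids on which every sufficiently accurate run is bad, so they do not depend on tie-breaking.

**Table 1** Previous results and results in this paper

| Bound | $\gamma\to0$ | $\gamma=1/2$ | $\gamma=1$ |
|---|---|---|---|
| Liu and Hu (2022) | $0.40\gamma^2$ | 0.10 | 0.40 |
| Gong et al. (2019) | $0.63\gamma^2$ | 0.12 | 0.40 |
| $\rho_1$, balanced CR | $(e-1)\gamma^2$ | 0.18 | 0.40 |
| $\rho_2$, best CR | $\gamma^2\ln(1/\gamma)$ | 0.20 | 0.43 |
| $\rho_3$, limit for marginal roundings | $\gamma^2\ln(1/\gamma)$ | 0.30 | 0.63 |
| $\rho_4$, limit for supported roundings | $\sqrt2\gamma^{3/2}$ | 0.32 | 0.63 |
| Discrete greedy | $\gamma$ | 0.33 | 0.50 |
| Lu et al. (2022), Fu et al. (2026) | $\gamma$ | 0.39 | 0.63 |

The asymptotics are elementary. On $[0,1]$ we have $D(t)\ge(\gamma+t)/3$ and $0\le\gamma+t-D(t)\le(\gamma+t)^2$. So both integrands in Theorem 2 equal $1/(\gamma+t)+O(1)$, and $\rho_2,\rho_3=\gamma^2\ln(1/\gamma)+O(\gamma^2)$. Next, $\gamma=\int_0^{t_\gamma}se^s\,ds$ gives $t_\gamma\le\sqrt{2\gamma}$, with asymptotic equality. For $\gamma\le1/2$ we have $t_\gamma<0.8<\ln(1+\gamma)/\gamma$, and hence $\rho_4<\gamma/(1+\gamma)$.

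The upper bounds limit this method and are not hardness results for the problem. On general matroids, we determine the best marginal ratio only up to $O(\gamma^2)$, and the best supported ratio only up to a factor $\sqrt2+o(1)$ as $\gamma\to0$.

## 2 Preliminary

Let $F(\mathbf z)=\mathbb Ef(R(\mathbf z))$ and $W_u(\mathbf z)=\mathbb Ef_{R(\mathbf z)}(u)$. Throughout, $\epsilon=1/m$ for an integer $m$, $q=1-\epsilon$, and $c=1-1/e$.

**Definition 1** (Run) An *$(\epsilon,\delta)$-run* starts at $\mathbf x^0=\mathbf 0$ and has $m$ rounds. Round $i$ grows a set $B$ from $\emptyset$, and its current point is $\mathbf z=\mathbf x^{i-1}+\epsilon\mathbf 1_B$. An element $u\notin B$ is *available* if $B+u\in\mathcal I$. Let $W_u^*$ be the minimum of $W_u$ over the points visited so far in this round. At each step the round does one of the following.

- It appends an available $b$ with $W_b(\mathbf z)\ge(1-\delta)W_u^*-\delta\,\mathrm{OPT}/r$ for all available $u$.
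- It ends, which is allowed only if $W_u^*\le\delta\,\mathrm{OPT}/r$ for all available $u$.

When the round ends, set $B_i=B$ and $\mathbf x^i=\mathbf z$. The output is $\mathbf x=\mathbf x^m$.

The *ratio* of a rounding is $\liminf_{\epsilon,\delta\to0}\inf\mathbb Ef(I)/\mathrm{OPT}$, where the infimum is over all instances and their $(\epsilon,\delta)$-runs.

Algorithms 2 and 3 of Liu and Hu (2022) produce an $(\epsilon,O(\epsilon/\gamma))$-run whenever their sampled estimates obey inequality (1) of that paper. Indeed, the first threshold bounds every $W_u$. Afterwards, every available element was rejected at the preceding threshold. Their printed update multiplies the threshold by $(1-\epsilon)/\gamma$, which does not lower it when $\gamma\le1-\epsilon$. We read this factor as $1-\epsilon$, as in Badanidiyuru and Vondrák (2014).

**Definition 2** (CR schemes, Chekuri et al. 2014) A CR scheme maps $A\subseteq N$ to a random independent set $\pi_{\mathbf x}(A)\subseteq A$. It is *$c$-balanced* if $\Pr[u\in\pi_{\mathbf x}(R(\mathbf x))]\ge cx_u$ for all $u$. It is *monotone* if $\Pr[u\in\pi_{\mathbf x}(A)]$ is nonincreasing in $A\ni u$.

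Every matroid has a monotone $(1-1/e)$-balanced scheme (Chekuri et al. 2014). Applying one to each part separately gives a scheme as in the equality case of Theorem 1.

We use two exchange properties of bases $B,B'$ (Brualdi 1969). First, for each $b\in B\setminus B'$ there is $v\in B'\setminus B$ such that $B-b+v$ and $B'-v+b$ are bases. Second, there is a bijection $\phi:B\to B'$ such that every $B'-\phi(b)+b$ is a base. We also use Harris's inequality: nondecreasing functions of independent variables are nonnegatively correlated.

Put $w_u(S)=\max_{T\supseteq S}f_T(u)$. This is nonincreasing in $S$, and

$$f_T(u)\le w_u(S)\ \text{ if }T\supseteq S,\qquad f_T(u)\ge\gamma w_u(S)\ \text{ if }T\subseteq S. \tag{2}$$

The first lemma is the usual analysis of continuous greedy.

**Lemma 1** *After $i$ rounds, $F(\mathbf x^i)\ge(1-e^{-\gamma i\epsilon}-O(\epsilon+\delta))\mathrm{OPT}$. Consequently, if $1\ge\theta_1\ge\dots\ge\theta_m\ge0$ and $\max_i|\theta_i-\theta(i\epsilon)|\to0$ for a continuous function $\theta$, then, as $\epsilon,\delta\to0$,*

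$$\sum_i\theta_i\big(F(\mathbf x^i)-F(\mathbf x^{i-1})\big)\ge\Big(\int_0^1\theta(t)\gamma e^{-\gamma t}dt-o(1)\Big)\mathrm{OPT}. \tag{3}$$

*Proof* Order an optimal base as $o_1,\dots,o_r$ so that $o_j$ is available after the first $\min\{j-1,|B_i|\}$ choices of round $i$. This is possible by augmentation, choosing $o_r$ first. By (1),
$$W^*_{o_j}\ge\gamma\,\mathbb Ef_{R(\mathbf x^i)\cup\{o_1,\dots,o_{j-1}\}}(o_j).$$
Appending $b$ raises $F$ by at least $\epsilon W_b$. Summing over $j$ gives
$$F(\mathbf x^i)-F(\mathbf x^{i-1})\ge\epsilon(1-\delta)\gamma\big(\mathrm{OPT}-F(\mathbf x^i)\big)-\epsilon\delta\,\mathrm{OPT}.$$
Hence $1-F(\mathbf x^i)/\mathrm{OPT}\le(1+\epsilon(1-\delta)\gamma)^{-i}+\delta$, which is the first assertion. Summation by parts gives (3). ∎

## 3 Rounding algorithms

This section proves the guarantees in Theorems 1–3.

### 3.1 Contention resolution schemes

For each pair $(i,u)$ with $u\in B_i$, let $U_{i,u}$ be an independent uniform variable on $[0,1]$. Let $\tau_u$ be the least such $i$ with $U_{i,u}\le\epsilon/(1-x_u^{i-1})$, or $\infty$ if there is none. Then $\Pr[\tau_u=i]=\epsilon$ for $u\in B_i$, so $R_i=\{u:\tau_u\le i\}$ is distributed as $R(\mathbf x^i)$. Also, $U_{i,u}\le\epsilon$ implies $\tau_u\le i$.

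Fix an order on $N$, order pairs lexicographically, and put
$$X_{i,u}=w_u\big(\{v\ne u:(\tau_v,v)<(i,u)\}\big).$$
This variable is nonincreasing in $i$ and nondecreasing in the array $U$. It does not depend on the entries $U_{j,u}$.

**Lemma 2** *Let $1\ge c_1\ge\dots\ge c_m\ge0$, $\lambda_i=\gamma/(1-(1-\gamma)c_i)$ and $\theta_i=\lambda_ic_i$. If a random set $I\subseteq R_m$ satisfies*

$$\mathbb E\sum_{u\in I}\lambda_{\tau_u}X_{\tau_u,u}\ge\epsilon\sum_i\sum_{u\in B_i}\theta_i\,\mathbb EX_{i,u}, \tag{4}$$

*then $\mathbb Ef(I)\ge\sum_i\theta_i(F(\mathbf x^i)-F(\mathbf x^{i-1}))$.*

*Proof* Let $A_i$ be the sum of $X_{i,u}$ over $u\in I$ with $\tau_u=i$. Let $\bar A_i$ be the same sum over $u\notin I$. Put $v_i=f(I\cap R_i)-f(I\cap R_{i-1})$. Adding the elements of $I$ in the order of $(\tau_u,u)$, we get $v_i\ge\gamma A_i$ from (2). Adding the elements of $R_i\setminus I$ to $I\cap R_i$ in the same order, we get
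$$f(R_i)\le\sum_{j\le i}(v_j+\bar A_j).$$
The $\theta_i$ are nonincreasing and lie in $[0,1]$, and $\lambda_i=\theta_i+\gamma(1-\theta_i)$. Summation by parts therefore gives

$$\begin{aligned}
f(I)&=\sum_i\theta_i(v_i+\bar A_i)+\sum_i\big((1-\theta_i)v_i-\theta_i\bar A_i\big)\\
&\ge\sum_i\theta_i\big(f(R_i)-f(R_{i-1})\big)+\sum_i\big(\lambda_iA_i-\theta_i(A_i+\bar A_i)\big).
\end{aligned}$$

Since $\mathbb E(A_i+\bar A_i)=\epsilon\sum_{u\in B_i}\mathbb EX_{i,u}$, the last sum has nonnegative expectation by (4). ∎

*Proof of the guarantee in Theorem 1* Let $I=\pi_{\mathbf x}(R_m)$ and condition on $\tau_u=i$. Then $\Pr[u\in I\mid U]$ has mean at least $c$, and it is nondecreasing in the entries of the other elements. As in Chekuri et al. (2014), Harris's inequality gives
$$\mathbb E\big[\mathbf 1(u\in I,\ \tau_u=i)X_{i,u}\big]\ge\epsilon c\,\mathbb EX_{i,u}.$$
So (4) holds with all $c_i=c$. Now (3), with $\theta=\gamma c/(1-(1-\gamma)c)$, gives $\rho_1$. ∎

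### 3.2 Discounted swap rounding

When $\gamma$ is small, $\theta_i$ is large only if $c_i$ is close to 1. This suggests protecting the early rounds.

We first make the sets $B_i$ disjoint bases. Replace $u\in B_i$ by a parallel copy $(i,u)$. Add free dummy elements, truncate to rank $r$, and fill each $B_i$ with its own dummies. Let $B_{m+1}$ be a further base of dummies. The value of a set is the value of its original elements, so (1) is preserved. Dummies receive their own uniform variables.

**Algorithm 1** Discounted Swap Rounding

1. Set $J\leftarrow B_{m+1}$.
2. For $i=m,m-1,\dots,1$, set $B\leftarrow B_i$ and repeat the following while $B\ne J$.
   - By a fixed rule, choose $b\in B\setminus J$ and $v\in J\setminus B$ such that $B-b+v$ and $J-v+b$ are bases.
   - If $U_b\le\epsilon$, set $J\leftarrow J-v+b$. Otherwise set $B\leftarrow B-b+v$.
3. Return the set $I$ of original elements of $J$.

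This is the swap rounding of Chekuri et al. (2010), applied to $\sum_i\epsilon q^{i-1}\mathbf 1_{B_i}$. Exponentially discounted acceptance also occurs in the random-order schemes of Lee and Singla (2018).

If $(i,u)$ is in the final $J$, then $\tau_u\le i$. Thus $I\subseteq R_m$, and Algorithm 1 is a CR rounding.

**Claim 1** *The final $J$ satisfies $\mathbb E[\mathbf 1((i,u)\in J)X_{i,u}]\ge\epsilon q^{i-1}\mathbb EX_{i,u}$.*

*Proof* In each pass, every element of the two starting bases takes part in exactly one exchange. So $(i,u)$ survives exactly when $U_{i,u}\le\epsilon$ and each of its $i-1$ later partners $b$ has $U_b>\epsilon$.

Given $U$, build an array $U'$ while running the algorithm on $U'$. When the entry of $b$ is inspected, set
$$U_b'=\begin{cases}\epsilon U_b&\text{if }b=(i,u),\\ \epsilon+qU_b&\text{if }b\text{ is being exchanged against }(i,u),\\ U_b&\text{otherwise.}\end{cases}$$
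Each entry is inspected once, and the applicable case is determined by the entries inspected earlier. Hence, up to null sets, $U\mapsto U'$ is a piecewise affine bijection from the cube onto the survival event. Its Jacobian is $\epsilon q^{i-1}$.

The left side of the claim therefore equals $\epsilon q^{i-1}\mathbb EX_{i,u}(U')$. Finally, $U'\ge U$ outside the entry $(i,u)$, so $X_{i,u}(U')\ge X_{i,u}(U)$. ∎

Take $c_i=q^{i-1}$ in Lemma 2. Each $u\in I$ has exactly one copy $(i,u)\in J$, and for this copy $\lambda_{\tau_u}X_{\tau_u,u}\ge\lambda_iX_{i,u}$. So Claim 1 implies (4). By (3) with $\theta(t)=\gamma e^{-t}/D(t)$, Algorithm 1 has ratio at least $\rho_2$.

### 3.3 Rounding the early rounds

A supported rounding can build a whole base from the first few rounds. We use a selection and contraction step similar to that of Adamczyk et al. (2016). Keep the disjoint bases of Section 3.2, and let $\ell=\lfloor m\sqrt\gamma/(1+2\sqrt\gamma)\rfloor$, with $m$ large enough that $\ell\ge1$.

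**Algorithm 2** Contraction Rounding

Repeat the following $r$ times, and return the originals of the selected elements.

1. For $i,j\le\ell$, fix exchange bijections $\phi_{ij}:B_i\to B_j$, with $\phi_{ii}$ the identity. For $u\in B_i$, let $Q_u=\{\phi_{ij}(u):j\le\ell\}$.
2. Select $u$ uniformly from $B_1\cup\dots\cup B_\ell$.
3. Contract $u$ and replace every $B_j$ by $B_j\setminus Q_u$.

After each step, the $B_j$ are disjoint bases of the contracted matroid. So the output is independent.

**Claim 2** *Algorithm 2 satisfies $\mathbb Ef(I)\ge F(\mathbf x^\ell)$.*

*Proof* Let $R$ contain each element of $B_1\cup\dots\cup B_\ell$ independently with probability $p=\epsilon/(1-\ell\epsilon)$. Since $p\ge\epsilon/(1-x_u^{i-1})$ for $i\le\ell$, we have $\mathbb Ef(R)\ge F(\mathbf x^\ell)$. The choice of $\ell$ ensures that $\sigma=\ell p$ satisfies $\sigma^2\le\gamma(1-\sigma)^2$.

We show that replacing $R$ by $(R\setminus Q_u)+u$, for uniform $u$, does not lower the expected value. Induction, applied to $S\mapsto f(S+u)-f(\{u\})$, then proves the claim.

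Put $\Gamma_v=\mathbb Ef_{R\setminus Q_v}(v)$. For $v\in Z\subseteq Q_u$, let $Y=\mathbb Ef_{R\setminus(Z\cup Q_v)}(v)$. The set $R$ misses any given set of at most $\ell$ elements with probability at least $1-\sigma$. By independence and (1),
$$\Gamma_v\ge(1-\sigma)Y,\qquad \mathbb Ef_{R\setminus Z}(v)\le(1-\sigma+\sigma/\gamma)Y.$$
Since $\sigma^2\le\gamma(1-\sigma)^2$, these inequalities give $\mathbb Ef_{R\setminus Z}(v)\le\Gamma_v/\sigma$. Deleting the elements of $Q_u$ one at a time, we obtain
$$\mathbb E[f(R)-f(R\setminus Q_u)]\le\frac p\sigma\sum_{v\in Q_u}\Gamma_v=\frac1\ell\sum_{v\in Q_u}\Gamma_v.$$
Every $v$ lies in exactly $\ell$ of the sets $Q_u$. Summed over $u$, the losses are therefore at most $\sum_v\Gamma_v$. This is exactly the sum of the gains from inserting $u$. ∎

Claim 2 and Lemma 1 prove the guarantee for general matroids in Theorem 3.

### 3.4 Simple partition matroids

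Fix a part $P$. Let $u_i$ be the element of $B_i$ in $P$, or a dummy if there is none, and put $D_i=1-(1-\gamma)q^{i-1}$. For every $T$ disjoint from $P$ and every $\ell\le m$,

$$\mathbb Ef_T(R_\ell\cap P)\le\epsilon\sum_{i\le\ell}\big(f_T(u_i)+(D_i-\gamma)w_{u_i}(T)\big). \tag{5}$$

To see this, consider the first index $i$ with $U_{i,u_i}\le\epsilon$. It takes the value $i$ with probability $\epsilon q^{i-1}$. If it is at most $\ell$, then $u_i\in R_\ell$, and we add $u_i$ to $T$ first. Every other $u\in R_\ell\cap P$ adds at most $w_u(T)$. So the left side of (5) is at most
$$\epsilon\sum_{i\le\ell}\big(q^{i-1}f_T(u_i)+(1-q^{i-1})w_{u_i}(T)\big).$$
Now (5) follows from $f_T(u_i)\ge\gamma w_{u_i}(T)$.

*Attaining $\rho_4$.* Let $\ell\le m$ be largest with $\epsilon\sum_{i\le\ell}D_i\le\gamma$, so that $\ell\epsilon\to t_\gamma$. Independently in each part, choose $u_i$ with probability $\epsilon D_i/\gamma$ for $i\le\ell$, and nothing otherwise. Since $w_u(T)\le f_T(u)/\gamma$, inequality (5) shows that replacing $R_\ell\cap P$ by this choice does not lower the expected value. Replacing the parts in turn gives $\mathbb Ef(I)\ge F(\mathbf x^\ell)$, and Lemma 1 gives $\rho_4$.

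*Attaining $\rho_3$.* Independently in each part, choose $u_i$ for a uniform $i\le m$. This is a marginal rounding. For the analysis, draw $\ell\in\{1,\dots,m\}$ independently with $\Pr[\ell\ge i]=\gamma/D_i$. Start from $R_\ell$ and replace the parts in turn.

When $P$ is replaced, let $T_j$ consist of the choices already made and the elements of $R_j$ in later parts. The sets $T_j$ increase with $j$. Condition on these sets and on $\ell$. By (2) and (5), the expected change is at least
$$\epsilon\sum_iw_{u_i}(T_i)\big(\gamma\mathbf 1(\ell<i)-(D_i-\gamma)\mathbf 1(\ell\ge i)\big).$$
Each term has mean zero over $\ell$. Hence $\mathbb Ef(I)\ge\mathbb EF(\mathbf x^\ell)$, and (3) with $\theta_i=\gamma/D_i$ gives $\rho_3$.

## 4 Hard instances

We now prove the upper bounds. In each example, continuous greedy collects rewards that the sampled set earns but the rounded set largely loses. Meanwhile the optimal elements never look attractive.

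### 4.1 A common construction

Fix a large integer $K$ and put $L=K^2$, $\xi=L^{-3}$ and $\eta=K^{-1/2}$. Let $k$ be a multiple of $L$. In this section, constants in $O(\cdot)$ depend only on $\gamma$. The terms $o(1)$ and "with high probability" (w.h.p.) refer to $k\to\infty$ and $\epsilon,\delta\to0$, with $K$ and $\gamma$ fixed. They are uniform over the points considered.

The matroid has parts $N_1,\dots,N_k$. Part $N_p$ consists of an element $o_p$ and $m$ elements of each of the *classes* $C_1,\dots,C_{L+1}$. Let $O=\{o_1,\dots,o_k\}$, $C=N\setminus O$ and $C_{\le s}=\bigcup_{j\le s}C_j$. For a set $S$ and a point $\mathbf z$, put
$$n_j(S)=\frac{|S\cap C_j|}k,\qquad \mu_j=\frac{\mathbf z(C_j)}k,\qquad t=\sum_j\mu_j.$$
Define $n_{\le s}$ and $\mu_{\le s}$ likewise. Let $\nu_s(S)$ be the fraction of parts that meet $S\cap C_{\le s}$.

**Definition 3** A point $\mathbf z\in[0,1]^N$ is *regular of phase $i\le L+1$* if

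- (R1) $\mathbf z(O)=0$, $t\le1$, and $|\mathbf z(N_p)-t|\le\epsilon$ for all $p$;
- (R2) $|\mu_j-1/L|\le\xi$ for $j<i$, $\ \mu_i<1/L-\xi$, and $\mu_j=0$ for $j>i$;
- (R3) $\sum_{u\in C_j}(z_u-2\xi)_+\le k(\mu_j-1/L+\xi)_+$ for all $j$.

Class $j$ is *overfull* if $\mu_j\ge1/L+\xi/2$.

At a regular point of phase $i$ we have $(i-1)/L-L^{-2}\le t\le i/L+L^{-2}$. Also $\sum_uz_u^2\le4k/L^2$, because $z_u^2\le2\xi z_u+(z_u-2\xi)_+$.

Write $R=R(\mathbf z)$. The probability that $R$ meets a set $Z$ lies between $1-e^{-\mathbf z(Z)}$ and $1-e^{-\mathbf z(Z)}+\sum_{u\in Z}z_u^2$. With Jensen's inequality, this gives

$$\mathbb E\nu_s(R)\le1-e^{-\mu_{\le s}}+4L^{-2},\qquad \Pr[R\cap N_p\ne\emptyset]\ge1-e^{-t}-\epsilon. \tag{6}$$

Each $n_j(R)$ and $\nu_s(R)$ has variance at most $1/k$. So w.h.p. all of them are within $o(1)$ of their means.

**Definition 4** A *decoy* is a $\gamma$-function $g:2^C\to[0,0.9]$, given for all $k$ and $m$, that is symmetric in the elements of each $N_p\cap C_j$ and has the following properties.

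- (D1) For some $\Lambda=\Lambda(K,\gamma)$, all marginals are at most $\Lambda/k$. Moreover, $g_T(b)\le g_S(b)+\Lambda|T\setminus S|/k^2$ whenever $b\in N_p$, $S\subseteq T$ and $S\cap N_p=T\cap N_p$.

For every regular $\mathbf z$ of phase $i$ and every $b\in N_p\cap C_i$ with $z_b=0$:

- (D2) $k\,\mathbb Eg_R(u)\le k\,\mathbb Eg_R(b)+o(1)$ for each $u\in N_p\cap C$ whose class is overfull or later than $i$;
- (D3) $k\,\mathbb Eg_R(b)\ge\gamma e^{-\gamma t}-O(1/K)-o(1)$.

**Lemma 3** *Let $K$ be sufficiently large and let $g$ be a decoy. For all sufficiently large $k$ and sufficiently small $\epsilon,\delta$, there is a $\gamma$-function $f$ on $N$ such that*

1. *$\mathrm{OPT}\ge1-1/k$, and $f(S)\le g(S)+3\eta$ for all $S\subseteq C$;*
2. *every $(\epsilon,\delta)$-run ends at a regular point with $t=1$.*

*Proof* We add a small submodular bonus that fixes the order of the classes:
$$\beta(S)=\eta\sum_{j=1}^{L+1}\Big(2-\frac j{L+1}\Big)\min\{n_j(S),1/L\}\le3\eta.$$
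Then $G=g+\beta$ is a $\gamma$-function with values in $[0,1]$. Put $\varphi(0)=1$ and $\varphi(j)=1-(j-1+\gamma)/k$ for $1\le j\le k$. Define
$$f(S)=1-\varphi(|S\cap O|)\big(1-G(S\cap C)\big).$$
Hiding an optimal set behind small initial marginals is also the idea of the hard instances of Harshaw et al. (2019).

The marginal of $o_p\notin S$ is $1-G(S\cap C)$ times either $\gamma/k$ or $1/k$. The marginal of $b\in C$ is $\varphi(|S\cap O|)G_{S\cap C}(b)$. Both $1-G$ and $\varphi$ are nonnegative and nonincreasing, so $f$ is a $\gamma$-function. Also $1-1/k\le f(O)\le\mathrm{OPT}\le1$, and $f=G$ on subsets of $C$. This proves the first assertion.

For the second, we show by induction that every visited point is regular and every completed round has used all parts. The origin is regular of phase 1. Let the current point $\mathbf z$ have phase $i$, and let $N_p$ be any part not yet used in the current round. Fewer than $m$ choices have been made in $N_p$, so some $b\in N_p\cap C_i$ has $z_b=0$.

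W.h.p. $n_i(R)<1/L$, and $n_j(R)\ge1/L$ for every overfull class $j$. On this event, $k\beta_R(b)=\eta(2-i/(L+1))\ge\eta$. Call $u\in N_p$ *bad* in the following four cases. In each case we bound $kW_b(\mathbf z)-kW_u(\mathbf z)$ from below, up to $o(1)$.

- *The class of $u$ is later than $i$.* The bonus and (D2) give $\eta/(L+1)$.
- *The class of $u$ is overfull.* The bonus and (D2) give $\eta$.
- *$u\in C_i$ and $z_u\ge\xi$.* By symmetry, $G_R(u)=G_R(b)$ when $u\notin R$. Otherwise $G_R(u)=0$. This gives $\eta\xi$.
- *$u=o_p$.* Lemma 1, applied to the completed rounds, shows that $kW_u(\mathbf z)=\gamma(1-F(\mathbf z))\le\gamma e^{-\gamma t}+o(1)$. The bonus and (D3) give $\eta-O(1/K)$.

For large $K$, all four bounds are at least $\eta\xi$.

The points of the current round agree on $N_p$, and their total masses differ by at most $\epsilon k$. By (D1) and the submodularity of $\beta$, we get $kW_b^*\ge kW_b(\mathbf z)-\Lambda\epsilon$. Also $\eta-o(1)\le kW_b(\mathbf z)\le\Lambda+2\eta$. Since $b$ is available, Definition 1 allows the round neither to end nor to append a bad element of $N_p$.

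The appended element therefore lies in $C_i$ and has coordinate below $\xi$, or lies in an earlier class that is not overfull. For $\epsilon\le\xi/2$, either choice preserves (R1)–(R3), possibly with phase $i+1$. The phase cannot exceed $L+1$, since $(L+1)(1/L-\xi)>1$. ∎

It now suffices to find decoys for which rounding a regular point with $t=1$ gives $\mathbb Eg(I)\le\rho+O(1/K)+o(1)$. Letting $K\to\infty$ then bounds the ratio by $\rho$.

Liu and Hu assume strict monotonicity. This can be arranged by adding a sufficiently small multiple of $|S|$ to $f$. For $\delta>0$, every $(\epsilon,\delta)$-run of the new function is then an $(\epsilon,2\delta)$-run of $f$.

### 4.2 CR roundings and marginal roundings

For $1\le s\le L+2$, put $h_s=n_{\le s}-(1-\gamma)\nu_s$. A new element of $N_p\cap C_{\le s}$ raises $h_s(S)$ by $1/k$ if $S$ already meets $N_p\cap C_{\le s}$, and by $\gamma/k$ otherwise. So $h_s$ is a $\gamma$-function. Truncation at a positive constant preserves (1), since the room below the constant shrinks as the set grows.

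Let $a(t)=\gamma e^{-\gamma t}/D(t)$, which decreases from $a(0)=1$. Put $a_s=a(s/L)$ for $s\le L+2$ and $a_{L+3}=0$. Define
$$g(S)=\sum_{s=1}^{L+2}(a_s-a_{s+1})\min\Big\{h_s(S),\,H\Big(\frac{s-1/2}L\Big)\Big\}.$$

**Claim 3** *This function is a decoy.*

*Proof* Summation by parts gives $g\le\int_0^2a(t)D(t)\,dt\le1-e^{-2}$. Under the hypothesis of (D1) we have $g_T(b)\le g_S(b)\le1/k$, so (D1) holds.

Let $\mathbf z$ be regular of phase $i$. Since $\gamma\le H'\le1$, inequality (6) gives
$$\mathbb Eh_s(R)\ge H(s/L)-5L^{-2}\quad(s<i),\qquad \mathbb Eh_s(R)\le H(i/L)+L^{-2}+\epsilon\quad(s>i).$$
The cap of term $s$ is at most $H(s/L)-\gamma/(2L)$. For $s>i$ it is at least $H(i/L)+\gamma/(2L)$. So w.h.p. the terms $s<i$ have reached their caps, and the terms $s>i$ are more than $1/k$ below theirs.

Since $R\subseteq C_{\le i}$, the marginal of any $u\in N_p\cap C$ in a term $s\ge i$ is either zero or equal to that of $b$. This proves (D2). By (6), the terms $s>i$ alone give
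$$k\,\mathbb Eg_R(b)\ge a_{i+1}D(t)-o(1)=\gamma e^{-\gamma t}-O(1/L)-o(1).$$
This proves (D3). ∎

An independent set $I\subseteq C$ has $\nu_s(I)=n_{\le s}(I)$. Hence
$$g(I)\le\gamma\sum_s(a_s-a_{s+1})\,n_{\le s}(I).$$

For a CR rounding, (6) gives $\mathbb En_{\le s}(I)\le\mathbb E\nu_s(R)\le1-e^{-s/L}+5L^{-2}$. Summation by parts yields
$$\mathbb Eg(I)\le\gamma\int_0^1a(t)e^{-t}\,dt+O(1/L)=\rho_2+O(1/L).$$

For a marginal rounding, $\mathbb En_{\le s}(I)\le\mu_{\le s}\le s/L+L^{-2}$. In the same way,
$$\mathbb Eg(I)\le\gamma\int_0^1a(t)\,dt+O(1/L)=\rho_3+O(1/L).$$
This completes the proof of Theorem 2. ∎

### 4.3 Supported roundings

Let $\kappa=a(t_\gamma)$ and $V(y)=\int_0^y(\gamma e^{-\gamma s}-\kappa D(s))_+\,ds$. The function $V$ is concave and nondecreasing, and it is constant after $t_\gamma$. Since $H(t_\gamma)=\gamma$, its maximum is $\rho_4-\kappa\gamma$. Define
$$g(S)=V(|S|/k)+\kappa\min\{h_{L+1}(S),\,\gamma+1/2\}.$$

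**Claim 4** *This function is a decoy.*

*Proof* It is a $\gamma$-function and satisfies (D1) for the reasons given in Section 4.2. Since $\kappa\le e^{-\gamma t_\gamma}$, we have $g\le\rho_4+\kappa/2\le1-1/(2e)<0.9$. It treats all classes alike, which gives (D2).

At a regular point, (6) gives $\mathbb Eh_{L+1}(R)\le H(1)+\epsilon\le\gamma+1/e+\epsilon$. So w.h.p. the truncation does not affect the marginals. Therefore
$$k\,\mathbb Eg_R(b)\ge V'(t)+\kappa D(t)-o(1)\ge\gamma e^{-\gamma t}-o(1),$$
which is (D3). ∎

Every independent $I\subseteq C$ has $h_{L+1}(I)\le\gamma$, and hence $g(I)\le\rho_4$. This completes the proof of Theorem 3. ∎

### 4.4 Balanced CR schemes

The last example rewards a set for retaining more than a $c$ fraction of the sample in a window of $K$ consecutive classes.

Put $y_j(S)=\min\{Ln_j(S),1\}$ for $1\le j\le L+1$. Set $y_j=1$ for $j\le0$ and $y_j=0$ for $j>L+1$. Let $Y_s=y_{s-K+1}+\dots+y_s$. Define $\psi$ by
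$$\psi(0)=0,\qquad \psi'(y)=\gamma+(1-\gamma)\min\{(y-cK)_+,1\}.$$
With $\Delta=1-(1-\gamma)c$ and $\alpha_s=\gamma e^{-\gamma s/L}/\Delta$, let
$$g(S)=\frac1{KL}\sum_{s=1}^{L+K}\alpha_s\big(\psi(Y_s(S))-\psi(Y_s(\emptyset))\big).$$

**Claim 5** *This function is a decoy.*

*Proof* Since $\psi(K)\le\Delta K$, we have $g\le1-e^{-2}$. Let $\bar\psi(y)$ be the mean of $\psi'$ on $[y,y+L/k]$. It is nondecreasing and 1-Lipschitz, with values in $[\gamma,1]$.

The marginal of $u\in C_j\setminus S$ is zero if $y_j(S)=1$. Otherwise, since $L$ divides $k$,

$$k\,g_S(u)=\frac1K\sum_{\ell=0}^{K-1}\alpha_{j+\ell}\,\bar\psi(Y_{j+\ell}(S)). \tag{7}$$

This gives (1). It also gives (D1), because $Y_s(T)-Y_s(S)\le L|T\setminus S|/k$.

Let $\mathbf z$ be regular of phase $i$. W.h.p. $y_i(R)<1$, and $y_j(R)=1$ for every overfull class. Both $\alpha_s$ and $Y_s(R)$ are nonincreasing for $s\ge i$, since $R$ contains no element of a later class. So (7) implies (D2).

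W.h.p. we also have $y_j(R)\ge1-2L^{-2}$ for all $j<i$, and then $Y_{i+\ell}(R)\ge K-2-\ell$. Thus at least $(1-c)K-3$ of the factors $\bar\psi(Y_{i+\ell}(R))$ equal 1, and the others are at least $\gamma$. It follows that
$$k\,g_R(b)\ge\alpha_{i+K}(\Delta-3/K)=\gamma e^{-\gamma t}-O(1/K),$$
which gives (D3). ∎

Now let $I$ be the output of a $c$-balanced scheme that treats the parts independently, applied to a regular $\mathbf x$ with $t=1$. By (6), $\mathbb E|I|\le ck+4k/L^2$. Balance gives $\mathbb E|I\setminus Z|\ge c(k-\mathbf x(Z))$ for every $Z\subseteq C$. Hence
$$\mathbb E|I\cap Z|\le c\,\mathbf x(Z)+4k/L^2.$$

For $s\ge K$, let $Z$ be the union of the classes in window $s$. Then $Y_s(I)\le L|I\cap Z|/k$. The right side has mean at most $cK+1$. Its variance is at most $L^2/k$, by the independence of the parts. Since $\psi(y)\le\gamma cK+(y-cK)_+$, we obtain
$$\mathbb E\psi(Y_s(I))\le\gamma cK+1+o(1).$$
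The windows $s<K$ contribute $O(1/K)$ to $g$. Therefore
$$\mathbb Eg(I)\le\frac{\gamma c}{\Delta}(1-e^{-\gamma})+O(1/K)+o(1)=\rho_1+O(1/K)+o(1).$$
This completes the proof of Theorem 1. ∎
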